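\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}{\operatorname{pos}}

\begin{document}
\title{Using folding obstructions to bound the number of affine regions in wide ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a ReLU network with $d$ inputs and $L$ layers of width $n\ge 3d$. Here Hinz's bound on the number of affine regions equals the product bound $\big(\sum_{j\le d}\binom nj\big)^L$, and no layer-wise activation histograms can do better. We prove a bound for two consecutive layers that does. For $d=2$ and odd $n$ it lowers the product bound by a factor $\exp(-cL/n)$, which is optimal up to the constant $c$. For every $d\ge4$ and every $n\ge 3d$ it lowers it by a factor $\exp\big(-c_dL/(n^2\log^{\lfloor d/2\rfloor-1}n)\big)$, and we show that a gain per layer which is polynomially small in $n$ is the most one can have. The proofs count the cells of a hyperplane arrangement in which a piecewise affine map must fail to have a zero.
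\end{abstract}

\section{Introduction}
A feed-forward network with activation function $t\mapsto t^+=\max(0,t)$ divides its input space into convex regions on which it is affine. The largest number of regions that an architecture allows is a standard measure of its expressivity \cite{PMB,MPCB}; see \cite{survey} for a survey. With $d$ inputs, a layer of $n$ neurons cuts each existing region into at most $\Phi_d(n)=\sum_{j=0}^d\binom nj$ parts. A network with widths $n_1,\dots,n_L$ therefore has at most
\begin{equation}\label{eq:product}
\Phi_d(n_1)\cdots\Phi_d(n_L)
\end{equation}
regions \cite{Raghu,Montufar17}. We call this the \emph{product bound}.

Serra, Tjandraatmadja and Ramalingam \cite{STR} sharpened it by observing that a region with few active neurons has a low-dimensional image. They also showed that \eqref{eq:product} is exact for $d=1$ and widths at least three. Hinz and van de Geer \cite{HvdG} built a framework of activation histograms around this loss of dimension, and Xie, Chen and Li \cite{XCL} and Hinz \cite{Hinz} found tighter histograms for it. When all widths are at least $3d$, however, no region needs to lose dimension, and all these bounds coincide with \eqref{eq:product}.

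Hinz pointed to a second source of slack, the \emph{composition loss}: a layer may be unable to cut all regions optimally at once. His main theorem \cite[Theorem~16]{Hinz} composes bounds for blocks of layers, and he left open how to find block bounds that take advantage of it. We give such bounds for blocks of two wide layers. They have the following consequences for $L\ge2$ layers of equal width $n\ge3d$.
\begin{itemize}
\item For $d=2$ and odd $n$, the maximal number of regions is $\Phi_2(n)^L\exp(-\Theta(L/n))$. So the ratio of depth to width decides whether the product bound is accurate.
\item For $d\ge4$ and all $n\ge 3d$, and for $d=3$ and even $n$, the product bound is too large by a factor exponential in $L$. The loss per layer lies between $n^{-2-o(1)}$ and $O(n^{-1/2})$.
\end{itemize}
We obtain no improvement for $d=2$ with even widths or for $d=3$ with odd widths.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:layerwise} explains why layer-wise histograms stop at \eqref{eq:product}. Section~\ref{sec:deficit} states the underlying geometric problem and our bounds for it. Section~\ref{sec:compose} contains the main result and the constructions that show how tight it is. Section~\ref{sec:summary} compares the bounds. The longer proofs are in the appendix.

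\section{Preliminaries}\label{sec:prelim}
A network with $d$ inputs and widths $n_1,\dots,n_L$ is a composition $h_L\circ\dots\circ h_1$ of maps $h_l(x)=(W_lx+b_l)^+$ from $\R^{n_{l-1}}$ to $\R^{n_l}$, where $n_0=d$. The \emph{activation pattern} of an input records which neurons have positive output. As in \cite{Hinz,STR}, a \emph{region} is the set of all inputs with a given attained pattern. We write $R(d;n_1,\dots,n_L)$ for the maximal number of regions over all weights and biases.

An arrangement of $n\ge d$ hyperplanes $H_1,\dots,H_n$ in $\R^d$ is in \emph{general position} if any $d$ of them meet in exactly one point and no $d+1$ of them meet. Its \emph{cells} are the open components of the complement, and there are $\Phi_d(n)$ of them \cite{Schlafli}. Two cells are \emph{adjacent across} $H_k$ if $H_k$ is the only hyperplane that separates them. We identify a vertex with the $d$-set $I$ of the indices of the hyperplanes through it. Every vertex is incident with $2^d$ cells, and every cell has a vertex. For vectors $v_k$ we put
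\[
\pos(v_I)=\Big\{\sum_{k\in I}\alpha_kv_k \;\Big|\; \alpha_k>0\text{ for all }k\in I\Big\}.
\]

Besides elementary convexity we use three published results.
\begin{itemize}
\item \emph{Pajor's lemma} \cite{Pajor}. A set $\mathcal P\subseteq\{0,1\}^m$ shatters at least $|\mathcal P|$ sets $J\subseteq\{1,\dots,m\}$. Here $J$ is shattered if the projection of $\mathcal P$ to $\{0,1\}^J$ is onto.
\item \emph{The theorem of Aronov, Matou\v sek and Sharir} \cite{AMS}. Let $d\ge2$ be fixed and let $\nu(C)$ be the number of faces of all dimensions of a cell $C$. For every arrangement of $n$ hyperplanes in $\R^d$,
\begin{equation}\label{eq:AMS}
\sum_C\nu(C)^2=O\big(n^d\log^{\lfloor d/2\rfloor-1}n\big).
\end{equation}
\item \emph{The Poincar\'e--Miranda theorem} \cite{Kulpa}. A continuous map from a square to $\R^2$ has a zero if one component has opposite signs on the left and right sides and the other has opposite signs on the top and bottom sides.
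\end{itemize}

\section{Layer-wise activation histograms}\label{sec:layerwise}
\subsection{Previous framework and results}
A histogram is a finitely supported sequence of non-negative integers, indexed by dimension, and ${\rm e}_j$ is the $j$-th unit sequence. The layer-wise bound of \cite{HvdG}, restated in \cite[Theorem~2]{Hinz}, reads
\begin{equation}\label{eq:hinz}
R(d;n_1,\dots,n_L)\le\|\varphi_{n_L}\circ\dots\circ\varphi_{n_1}({\rm e}_d)\|_1 .
\end{equation}
Each $\varphi_n$ is an additive map on histograms, built from a chosen collection of activation histogram bounds. The best possible choice is the \emph{activation histogram join} of \cite{Hinz}. We need only one property, which every admissible choice has by definition. For $d\le n$, the $d$-th entry of $\varphi_n({\rm e}_d)$ is at least the number of patterns with $d$ or more active neurons of any layer $\R^d\to\R^n$.

\subsection{Wide layers}
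\begin{lemma}\label{lem:barrier}
If $n_1,\dots,n_L\ge3d$, then the right-hand side of \eqref{eq:hinz} is at least the product bound for every admissible choice of histograms.
\end{lemma}
\begin{proof}
Identify $\R^d$ with the monic polynomials $p$ of degree $d$, and give neuron $k$ the pre-activation $(-1)^kp(k)$ for $k=1,\dots,n$. These hyperplanes are in general position. In each of the $\Phi_d(n)$ cells the sequence $p(1),\dots,p(n)$ changes sign at most $d$ times. The pre-activations thus change sign at least $n-1-d\ge 2d-1$ times, and at least $d$ of them are positive. So $\varphi_n$ multiplies the $d$-th entry of a histogram by at least $\Phi_d(n)$.
\end{proof}
In this range, even a complete solution of the histogram join problem would leave \eqref{eq:product} unchanged.

\section{The folding deficit}\label{sec:deficit}
\subsection{Description}
Suppose that a second layer cuts a cell of the first layer into as many parts as possible. Then any $d$ of its pre-activations vanish together at a point of that cell. We therefore ask in how many cells $d$ pre-activations can have a common zero.

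\begin{definition}\label{def:fold}
Let $n\ge d\ge1$. A \emph{folding map} of type $(d,n)$ is a map
\[
F:\R^d\to\R^d,\qquad F(x)=A(x)-\sum_{k=1}^nz_k(x)^+v_k ,
\]
where $A$ and the functions $z_k$ are affine, the sets $H_k=\{z_k=0\}$ are hyperplanes in general position, and any $d$ of the vectors $v_k\in\R^d$ are linearly independent. For a cell $C$ let $F_C:\R^d\to\R^d$ be the affine map that agrees with $F$ on $C$. The cell is \emph{occupied} if $F_C$ is bijective and its zero $x_C$ lies in $C$. Otherwise it is \emph{vacant}. The \emph{folding deficit} $\Delta_d(n)$ is the least number of vacant cells of a folding map of type $(d,n)$.
\end{definition}

\subsection{Recursive property}
Restricting a folding map to $H_k$ and reducing its values modulo $v_k$ gives another folding map. This yields the following inequality, proved in Appendix~\ref{app:basic}.
\begin{lemma}\label{lem:recursion}
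For $n\ge d\ge2$ we have $\Delta_d(n)\ge\Delta_{d-1}(n-1)$.
\end{lemma}

\subsection{Bound for input dimension 2}
\begin{proposition}\label{prop:two}
For odd $n\ge3$ we have $\Delta_2(n)\ge(n-3)/36$. Consequently $\Delta_3(n)\ge(n-4)/36$ for even $n\ge4$.
\end{proposition}
The proof is in Appendix~\ref{app:two}. We halve the vectors $v_k$ by a line through the origin and colour the lines $H_k$ accordingly. The cells then have $n^2-1$ corners at which the colour changes. If all cells were occupied, convexity would leave room for only $n^2-n+2$ such corners. The main work is to show that $b$ vacant cells add only $O(b)$ corners, however many sides these cells have.

\subsection{Bound for input dimension at least 4}
\begin{proposition}\label{prop:four}
For every $d\ge4$ there is $c>0$ such that for all $n\ge d+8$,
\[
\Delta_d(n)\ge \frac{c\,n^{d-2}}{\log^{\lfloor d/2\rfloor-1}n}.
\]
\end{proposition}
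The proof is in Appendix~\ref{app:four}. Suppose for the moment that all cells are occupied. Then every hyperplane spanned by vectors $v_k$ splits the remaining ones almost evenly. This forces some vector to lie in very many of the cones $\pos(v_I)$. On the other hand, two vertices whose cones overlap cannot belong to the same cell, so each of these vertices needs $2^d$ cells of its own. In dimension four there are not enough cells. We make both steps quantitative and apply them to all four-dimensional flats of the arrangement.

\subsection{A note on related ideas}
Zeros of piecewise affine maps with at most one zero per cell also arise as fixed points of low-rank recurrent networks, whose number Pals et al.\ \cite{Pals} bound by counting cells. Evenly split vector configurations are known as coneighborly. Their relation to the number of positive dependencies is the Gale dual side of the Upper Bound Theorem; see Welzl \cite{Welzl} and Streltsova and Wagner \cite{SW}. Our identity \eqref{eq:T} is a two-coloured variant of the double counting that relates convex quadrilaterals to $k$-edges \cite{LVWW}. The constructions in Section~\ref{sec:tight} use the folding principle of \cite{PMB,MPCB}.

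\section{Composing two-layer subnetworks}\label{sec:compose}
\subsection{The composition loss of two layers}
Every choice of $d$ neurons in the second layer costs one region per vacant cell. The proof is in Appendix~\ref{app:twolayers}.
\begin{proposition}\label{prop:block}
For $n,m\ge d$,
\[
R(d;n,m)\le\Phi_d(n)\Phi_d(m)-\binom md\Delta_d(n).
\]
\end{proposition}

\subsection{Main result}
Put
\[
\varepsilon_d(n)=
\begin{cases}
1/n&\text{if $d=2$ and $n$ is odd},\\
1/n^2&\text{if $d=3$ and $n$ is even},\\
1/\big(n^2\log^{\lfloor d/2\rfloor-1}n\big)&\text{if }d\ge4,\\
0&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is $c_d>0$ such that for all $L$ and all widths $n_1,\dots,n_L\ge3d$,
\[
R(d;n_1,\dots,n_L)\le\exp\Big(-c_d\sum_{l=1}^{L-1}\varepsilon_d(n_l)\Big)\prod_{l=1}^L\Phi_d(n_l).
\]
\end{theorem}
The derivation is in Appendix~\ref{app:main}. By Lemma~\ref{lem:barrier}, the theorem improves on every instance of \eqref{eq:hinz} by at least the exponential factor.

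\begin{example}
Let $L$ be even. For two inputs and width $7$, the best layer-wise bound is $841^{L/2}$. Since $\Delta_2(7)\ge1$, composing Proposition~\ref{prop:block} gives $820^{L/2}$. For four inputs and width $12$, the bound $(794^2)^{L/2}$ becomes $(794^2-495)^{L/2}$.
\end{example}

\subsection{Tightness}\label{sec:tight}
The gain per layer in Theorem~\ref{thm:main} tends to zero as the width grows. Two short constructions, given in Appendix~\ref{app:lower}, show that it has to.
\begin{proposition}\label{prop:lower}
For every $d\ge2$ there is $C_d$ such that for all $L$ and all $n_1,\dots,n_L\ge3d$,
\[
R(d;n_1,\dots,n_L)\ge\exp\Big(-C_d\sum_{l=1}^{L-1}n_l^{-\beta}\Big)\prod_{l=1}^L\Phi_d(n_l),
\]
where $\beta=1$ for $d=2$ and $\beta=1/2$ for $d\ge3$.
\end{proposition}
In the plane the two bounds match.
\begin{corollary}\label{cor:sharp}
For all $L\ge2$ and all odd widths $n_1,\dots,n_L\ge7$,
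\[
R(2;n_1,\dots,n_L)=\exp\Big(-\Theta\Big(\sum_{l=1}^{L-1}\frac1{n_l}\Big)\Big)\prod_{l=1}^L\Phi_2(n_l)
\]
with absolute constants. For equal odd widths $n$, the ratio of the maximum to the product bound tends to $1$ if and only if $L/n\to0$, and to $0$ if and only if $L/n\to\infty$.
\end{corollary}

\section{Summary}\label{sec:summary}
Activation histograms record how regions lose dimension, and a layer of width at least $3d$ can avoid this loss altogether. We have bounded a different loss, which arises because such a layer cannot fold all of its cells onto a common point. Table~\ref{tab:compare} shows the effect.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Case&Layer-wise \cite{STR,HvdG,XCL,Hinz}&Theorem~\ref{thm:main}&Proposition~\ref{prop:lower}\\
\hline\hline
$d=2$, $n$ odd&$\ge0$&$\Omega(n^{-1})$&$O(n^{-1})$\\
\hline
$d=3$, $n$ even&$\ge0$&$\Omega(n^{-2})$&$O(n^{-1/2})$\\
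\hline
$d\ge4$&$\ge0$&$\Omega(n^{-2}\log^{1-\lfloor d/2\rfloor}n)$&$O(n^{-1/2})$\\
\hline
\end{tabular}
\caption{Bounds on the loss per layer, $\frac1L\log\big(\Phi_d(n)^L/R(d;n,\dots,n)\big)$, for $L\ge2$ and $n\ge3d$.}
\label{tab:compare}
\end{table}

Two questions remain open. The first is the exact order of the loss for $d\ge3$. For $d\ge4$ we show that $\Omega(n^{d-1})$ vertices are incident with a vacant cell, but we give up a factor of about $n$ in passing from vertices to cells. The second is how large the loss is for $d=2$ with even widths and for $d=3$ with odd widths.

\appendix
\section{Results on the folding deficit}
\subsection{Basic auxiliary results}\label{app:basic}
Fix a folding map $F$ of type $(d,n)$. By Definition~\ref{def:fold}, any two cells $C,C'$ satisfy
\begin{equation}\label{eq:cross}
F_C(x)=F(x)+\sum_{k:\ H_k\text{ separates }C\text{ and }C'}|z_k(x)|\,v_k\qquad\text{for }x\in C'.
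\end{equation}
For $d\ge2$ let $\pi_k:\R^d\to\R^d/\R v_k$ be the quotient map and put $F^{(k)}=\pi_k\circ F|_{H_k}$. After a choice of coordinates this is a folding map of type $(d-1,n-1)$, with hyperplanes $H_j\cap H_k$ and vectors $\pi_kv_j$ for $j\ne k$.

\begin{lemma}\label{lem:adjacent}
Let $C,C'$ be occupied cells that are adjacent across $H_k$.
\begin{enumerate}[(a)]
\item $F_C(x_{C'})$ is a positive multiple of $v_k$.
\item The linear parts of $F_C$ and $F_{C'}$ have determinants of opposite sign.
\item If $d\ge2$, the common facet of $C$ and $C'$ is an occupied cell of $F^{(k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is a case of \eqref{eq:cross}. The two linear parts agree on all directions parallel to $H_k$. By (a), the first maps the transversal vector $x_{C'}-x_C$ to a positive multiple of $v_k$, and the second maps it to a negative multiple. This gives (b). Again by (a), the zero set of $\pi_k\circ F_C$ is the line through $x_C$ and $x_{C'}$. It meets $H_k$ in exactly one point, which lies in the relatively open common facet. This gives (c).
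\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
By (c), every vacant cell of $F^{(k)}$ is a facet of a vacant cell of $F$. A cell has at most one facet in $H_k$.
\end{proof}

\begin{lemma}\label{lem:halve}
Given $N$ pairwise linearly independent vectors in a space of dimension at least two, some linear functional is positive on $\lceil N/2\rceil$ of them and negative on the others.
\end{lemma}
\begin{proof}
Move a generic functional to its negative along a generic path. The number of positive values goes from some $j$ to $N-j$ in steps of one.
\end{proof}

\subsection{Input dimension two}\label{app:two}
\begin{proof}[Proof of Proposition~\ref{prop:two}]
The claim on $\Delta_3$ follows from the claim on $\Delta_2$ by Lemma~\ref{lem:recursion}. Let $n\ge3$ be odd and let $F$ be a folding map of type $(2,n)$ with $b$ vacant cells. Choose a functional $\lambda$ for $v_1,\dots,v_n$ by Lemma~\ref{lem:halve}. Give the line $H_k$ the colour $\sigma_k=\operatorname{sign}\lambda(v_k)$, and put $f=\lambda\circ F$ and $f_C=\lambda\circ F_C$.

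A \emph{side} of a cell is one of its edges, regarded as belonging to that cell. We list the sides of each cell counterclockwise. For a bounded cell the list is cyclic. For an unbounded cell it begins and ends with the two unbounded sides. In both cases the rays from an interior point through the sides have the same cyclic order as the list. Each crossing of two differently coloured lines causes a colour change in four lists. The total number of colour changes is therefore
\begin{equation}\label{eq:changes}
4\cdot\frac{n+1}2\cdot\frac{n-1}2=n^2-1 .
\end{equation}

Consider a side of $C$ on $H_k$, and let $C'$ be the cell across it. A \emph{witness} for this side is a point $p\in C'$ with $\sigma_kf_C(p)>0$. By \eqref{eq:cross}, every $p\in C'$ with $\sigma_kf(p)\ge0$ is a witness. In particular $x_{C'}$ is a witness if $C'$ is occupied.

\medskip\noindent
\emph{Step 1. At most $6b$ sides have no witness.}
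If a side of $C$ has no witness, then $\sigma_kf<0$ on $C'$, so $C'$ is vacant. The adjacency graph of the vacant cells is simple, planar and bipartite, so it has at most $2b$ edges. Hence at most $4b$ such sides have $C$ vacant as well.

Suppose that $C$ is occupied. Then $\sigma_kf_{C'}(x_C)>0$ by \eqref{eq:cross}. So the zero set of $f_{C'}$ is a line that misses $C'$ and meets the segment from $x_C$ to any point of $C'$. This line thus contains a point which lies on or beyond $H_k$, as seen from $C'$, and strictly on the same side as $C'$ of every other $H_j$. One line cannot contain such points for three different indices $k$, since the middle point would be strictly on the same side of its own $H_k$ as $C'$. Each vacant $C'$ therefore accounts for at most two sides of this kind, which proves Step 1.

\medskip\noindent
\emph{Step 2. In every cell, the sides that have a witness change colour at most twice in cyclic order.}
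Otherwise some cell $C$ has four sides, in cyclic order, with witnesses $p_1,\dots,p_4$ at which $f_C$ alternates in sign. Each $p_i$ is separated from the other three by the line of its side. By Radon's theorem the four points can therefore be split into two pairs whose segments meet in a point $q$. Any line of the arrangement separates at most one $p_i$ from $C$, so one of the two segments lies strictly on the same side of it as $C$. Hence $q\in C$.

The ray from $q$ to $p_i$ passes through the $i$-th of the four sides. So these rays are distinct and in cyclic order, and the two segments are $p_1p_3$ and $p_2p_4$. The affine function $f_C$ is then both positive and negative at $q$, a contradiction.

\medskip
The $2n$ unbounded cells form $n$ \emph{opposite pairs} $\{C,C^*\}$, whose members are separated by all $n$ lines. The first sides of $C$ and $C^*$ are the two ends of one line $H_i$, and their last sides are the two ends of one line $H_j$. Each line plays the role of $H_i$ for exactly one pair. Call the pair \emph{regular} if
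\begin{enumerate}[(i)]
\item $C$, $C^*$ and the cells across their four unbounded sides are occupied, and
\item no vertex on $H_i$ is incident with two vacant cells.
\end{enumerate}

\noindent
\emph{Step 3. At most $12b$ pairs are not regular.}
A vacant cell violates (i) for at most three pairs. For (ii), fix a point in every vacant cell. At each vertex incident with at least two vacant cells, choose two of them and join their points by two segments through the vertex. These paths do not cross, so by planarity at most $3b$ different pairs of cells are chosen. Two such cells meet in a vertex or an edge, so at most three lines pass through their common vertices. Hence (ii) fails for at most $9b$ lines.

\medskip\noindent
\emph{Step 4. For a regular pair, the two lists of sides with a witness have at most two colour changes in total.}
By (i), the first and last sides have witnesses. If $\sigma_i\ne\sigma_j$, each list has one change by Step 2. So assume $\sigma_i=\sigma_j=1$; the case $-1$ is symmetric. By Step 2 it suffices to show that $C$ and $C^*$ do not both have a negative side with a witness.

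Suppose that $C$ has such a side, with witness $p$. Let $C_i,C_j$ be the cells across its first and last side. Seen from $x_C$, the points $x_{C_i},p,x_{C_j}$ are in counterclockwise cyclic order. The map $F_C$ sends $x_C$ to $0$. By Lemma~\ref{lem:adjacent}(a), it sends the three points to positive multiples of $v_i,u,v_j$, where $\lambda(u)<0$. Since $\lambda(v_i)$ and $\lambda(v_j)$ are positive, the cyclic order of the directions $v_i,u,v_j$ is the same for all $u$ with $\lambda(u)<0$. Thus $v_i$ and $v_j$ determine the sign of the determinant of $F_C$. If $C^*$ had such a side too, then $F_C$ and $F_{C^*}$ would have determinants of the same sign.

By (ii), the occupied cells at any vertex of $H_i$ are connected under adjacency, and two consecutive vertices of $H_i$ share an occupied cell. So a path of adjacent occupied cells leads from $C$ to $C^*$. It crosses each of the $n$ lines an odd number of times, and hence has odd length. By Lemma~\ref{lem:adjacent}(b) the two determinants have opposite signs. This proves Step 4.

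\medskip
There are $\binom{n-1}2$ bounded cells. By Steps 2--4, the lists of sides with a witness have at most $2\binom{n-1}2+2n+2\cdot12b$ colour changes. Putting back a side without a witness adds at most two changes. With Step 1 and \eqref{eq:changes} we get
\[
n^2-1\le2\binom{n-1}2+2n+24b+12b=n^2-n+2+36b .
\]
Hence $b\ge(n-3)/36$.
\end{proof}

\subsection{Input dimension at least four}\label{app:four}
Let $F$ be a folding map of any type $(d,n)$. Call a vertex \emph{clean} if all $2^d$ cells at it are occupied, and \emph{dirty} otherwise. By Lemma~\ref{lem:adjacent}(c), a clean vertex on $H_k$ is also clean for $F^{(k)}$.

\subsubsection{Clean vertices}
\begin{lemma}\label{lem:alternate}
Let $|K|=d-1$, and let $K\cup\{i\}$ and $K\cup\{j\}$ be consecutive vertices on the line $\bigcap_{k\in K}H_k$. If both are clean, then $v_i$ and $v_j$ lie on opposite sides of the hyperplane spanned by the $v_k$ with $k\in K$.
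\end{lemma}
\begin{proof}
Restricting to the $H_k$ with $k\in K$ in turn, we may assume $d=1$. The interval $C$ between the two vertices and its two neighbours $C',C''$ are occupied. Since $x_C$ lies between $x_{C'}$ and $x_{C''}$, the numbers $F_C(x_{C'})$ and $F_C(x_{C''})$ have opposite signs. Now apply Lemma~\ref{lem:adjacent}(a).
\end{proof}

\begin{lemma}\label{lem:exit}
Let $I$ be a clean vertex of a cell $C$ and let $u\in\pos(v_I)$. Then the ray $F_C^{-1}(tu)$, $t\ge0$, leaves $C$, and it does so at a point that lies on no $H_j$ with $j\notin I$.
\end{lemma}
\begin{proof}
For all $k$ let $y_k=\pm z_k$, with the sign that makes $y_k$ positive on $C$. For $g\in\R^I$ put $x(g)=F_C^{-1}(\sum_{k\in I}g_kv_k)$. This is an affine bijection. Consider the pointed polyhedron
\[
P=\{g\in\R^I\mid g_k\ge0\text{ and }g_k+y_k(x(g))\ge0\text{ for all }k\in I\}.
\]
For $E\subseteq I$ let $C_E$ be the cell that is separated from $C$ exactly by the $H_k$ with $k\in E$. By \eqref{eq:cross},
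\[
F_{C_E}(x(g))=\sum_{k\in I\setminus E}g_kv_k+\sum_{k\in E}\big(g_k+y_k(x(g))\big)v_k .
\]
As $C_E$ is occupied, the $d$ coefficients on the right vanish together at exactly one point $g^E$, and $x(g^E)\in C_E$. The other $d$ inequalities of $P$ are strict at $g^E$, because their left-hand sides are $|y_k(x(g^E))|$. So $g^E$ is a vertex of $P$ with exactly $d$ edges.

If $E$ and $E'$ differ in one element, the distinct vertices $g^E$ and $g^{E'}$ share $d-1$ of their equations and are joined by an edge. This accounts for all edges at $g^E$. The graph of a pointed polyhedron is connected, so $P$ has no further vertices and no unbounded edges. Hence $P$ is the convex hull of the points $g^E$. In particular $P$ is bounded, and $y_j(x(g))>0$ for all $g\in P$ and $j\notin I$.

Write $u=\sum_{k\in I}\alpha_kv_k$. The ray is $x(t\alpha)$, and $t\alpha\in P$ whenever $t\ge0$ and $x(t\alpha)$ lies in the closure of $C$. Both claims follow.
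\end{proof}

\begin{lemma}\label{lem:pack}
Let $I$ be a clean vertex of a cell $C$.
\begin{enumerate}[(a)]
\item If $I'$ is a clean vertex of $C$ and $\pos(v_I)\cap\pos(v_{I'})\ne\emptyset$, then $I=I'$.
\item If $k\notin I$ and $v_k\in\pos(v_I)$, then $C$ is not adjacent across $H_k$ to an occupied cell.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $d$. Let $u$ lie in both cones. The ray of Lemma~\ref{lem:exit} leaves $C$ on some $H_k$, and $k\in I\cap I'$ by that lemma. For $d=1$ we are done. For $d\ge2$, the sets $I\setminus\{k\}$ and $I'\setminus\{k\}$ are clean vertices of one cell of $F^{(k)}$, namely the facet of $C$ in $H_k$. Both of their cones contain $\pi_ku$, so they are equal.

(b) Suppose that $C'$ is such a cell. By Lemma~\ref{lem:adjacent}(a), the ray for $u=v_k$ passes through $x_{C'}$. It therefore leaves $C$ on $H_k$, contrary to Lemma~\ref{lem:exit}.
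\end{proof}

\subsubsection{Counting dirty vertices}
\begin{lemma}\label{lem:dirty}
There is an absolute constant $c>0$ such that every folding map of type $(4,n)$ with $n\ge12$ has at least $cn^3$ dirty vertices.
\end{lemma}
\begin{proof}
Let $D$ be the number of dirty vertices and put $N=n-1$. Choose $k$ such that $H_k$ contains at most $4D/n$ dirty vertices. Let $T$ be the number of $4$-sets $I\not\ni k$ for which $\pos(v_I)$ contains $v_k$ or $-v_k$. We bound $T$ from both sides.

\medskip\noindent
\emph{Upper bound.}
Let $T^\pm$ be the number of clean vertices $I\not\ni k$ with $\pm v_k\in\pos(v_I)$. Let $r$ be the number of occupied cells and $s$ the number of pairs of occupied cells adjacent across $H_k$. Each vertex has $16$ cells, so Lemma~\ref{lem:pack} gives
\begin{equation}\label{eq:packing}
16\,T^-\le r,\qquad 16\,T^+\le r-2s .
\end{equation}
After $H_k$ is deleted, exactly $r-s$ cells contain an occupied cell. Hence $r-s\le\Phi_4(N)$. Since $T\le T^++T^-+D$,
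\begin{equation}\label{eq:Tupper}
8T\le\Phi_4(N)+8D=\frac{N^4-2N^3+11N^2+14N+24}{24}+8D .
\end{equation}

\medskip\noindent
\emph{A formula for $T$.}
For $i\ne k$ put $w_i=\pi_kv_i$. Any three of these $N$ vectors are independent, and $T$ counts the $4$-sets $I$ with $0\in\pos(w_I)$. Choose $\lambda$ for the $w_i$ by Lemma~\ref{lem:halve}. The points $p_i=w_i/\lambda(w_i)$ lie in the plane $\{\lambda=1\}$, and no three are collinear. Colour $p_i$ red if $\lambda(w_i)>0$ and blue otherwise. There are $q=\lfloor N^2/4\rfloor$ red--blue pairs. Now $T$ counts the $4$-sets in which the convex hulls of the red points and of the blue points meet.

For red $p_i$ and blue $p_j$, call another point \emph{compatible} with $(i,j)$ if it is red and to the left of the directed line from $p_i$ to $p_j$, or blue and to the right of it. Let $\ell_{ij}$ be the number of compatible points, and put $\delta_{ij}=2\ell_{ij}-(N-2)$. Sums over $(i,j)$ run over the red--blue pairs.

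Take a subset of the points in which both colours occur. If its red and blue hulls meet, it has no pair with which all its other points are compatible. If the hulls are disjoint, it has exactly one such pair. Indeed, the differences $p_j-p_i$ then lie in an open half-plane, and the pair is given by the most counterclockwise of them.

There are $q(N-2)/2$ two-coloured triples, and all of them have disjoint hulls. Hence $\sum\ell_{ij}=q(N-2)/2$, that is, $\sum\delta_{ij}=0$. The number of two-coloured $4$-sets is
\[
\binom N4-\binom{\lceil N/2\rceil}4-\binom{\lfloor N/2\rfloor}4=\frac{q\,(2N^2-9N+11-q)}{12},
\]
and $\sum\binom{\ell_{ij}}2$ of them have disjoint hulls. Using $8\binom{\ell_{ij}}2=(N-2+\delta_{ij})(N-4+\delta_{ij})$ we obtain
\begin{equation}\label{eq:T}
8T=\frac{q\,(N^2-2-2q)}3-\sum\delta_{ij}^2 .
\end{equation}

\medskip\noindent
\emph{Lower bound.}
The compatible points correspond to the vectors on one side of the hyperplane spanned by $v_i,v_j,v_k$. So $|\delta_{ij}|$ is the difference between the numbers of vectors on its two sides. The line $H_i\cap H_j\cap H_k$ has one vertex for each of these $N-2$ vectors. Let $t_{ij}$ of these vertices be dirty. The clean ones form at most $t_{ij}+1$ runs, and within a run the sides alternate by Lemma~\ref{lem:alternate}. Hence $|\delta_{ij}|\le2t_{ij}+1$. Also $|\delta_{ij}|\le N-2$, so
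\[
\delta_{ij}^2=1+(|\delta_{ij}|-1)(|\delta_{ij}|+1)\le1+2Nt_{ij}.
\]
The three other indices of a vertex on $H_k$ contain at most two red--blue pairs. Therefore $\sum t_{ij}\le8D/n$ and $\sum\delta_{ij}^2\le q+16D$. By \eqref{eq:T},
\begin{equation}\label{eq:Tlower}
8T\ge\frac{q\,(N^2-2-2q)}3-q-16D\ge\frac{N^4-10N^2}{24}-16D .
\end{equation}

\medskip
Together, \eqref{eq:Tupper} and \eqref{eq:Tlower} give
\[
576\,D\ge2N^3-21N^2-14N-24 .
\]
For $N\ge12$ the right-hand side is at least $N^3/8$. It remains to show $D\ge1$ for $N=11$. If $D=0$, then all cells are occupied, so $r=\Phi_4(12)=794$ and $s=\Phi_3(11)=232$. Now \eqref{eq:packing} gives $T\le49+20=69$, whereas the first inequality of \eqref{eq:Tlower} with $q=30$ gives $T\ge70$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $F$ have type $(d,n)$, with $b$ vacant cells and $D$ dirty vertices. Restricting to any $d-4$ hyperplanes in turn gives a folding map of type $(4,n-d+4)$, and $n-d+4\ge12$. Its dirty vertices are dirty for $F$. Every vertex lies in $\binom d4$ of these flats. By Lemma~\ref{lem:dirty},
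\[
D\ge c\,(n-d+4)^3\binom n{d-4}\Big/\binom d4\ge c'n^{d-1},
\]
where $c'>0$ depends only on $d$. Every dirty vertex is a face of a vacant cell. The Cauchy--Schwarz inequality and \eqref{eq:AMS} give
\[
D^2\le\Big(\sum_{C\text{ vacant}}\nu(C)\Big)^2\le b\sum_C\nu(C)^2=O\big(b\,n^d\log^{\lfloor d/2\rfloor-1}n\big).
\]
Comparing the two estimates proves the claim.
\end{proof}

\section{Results for the composition of subnetworks}
\subsection{Two layers}\label{app:twolayers}
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Take a network with $R(d;n,m)$ regions and choose one input in each region. Lower all biases of the second layer slightly, and then lower those of the first layer by a much smaller amount. The chosen inputs keep their patterns, and no pre-activation vanishes at any of them. This persists under small changes of all parameters. We may thus assume that the hyperplanes $\{z_k=0\}$ of the first layer are in general position and that all $d\times d$ submatrices of $W_2$ are invertible.

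Let $g_1,\dots,g_m:\R^d\to\R$ be the pre-activations of the second layer, and write $g_J=(g_j)_{j\in J}$. For $|J|=d$ the map $g_J$ is a folding map of type $(d,n)$.

For a cell $C$ of the first layer let $\mathcal P_C\subseteq\{0,1\}^m$ consist of the second-layer patterns of the chosen inputs in $C$. If $\mathcal P_C$ shatters a non-empty set $J$, then the convex set $g_J(C)$ meets every open orthant of $\R^J$, so it contains a neighbourhood of $0$. This implies $|J|\le d$. For $|J|=d$ it also implies that $C$ is occupied for $g_J$. So each $J$ with $|J|<d$ is shattered in at most $\Phi_d(n)$ cells, and each $J$ with $|J|=d$ in at most $\Phi_d(n)-\Delta_d(n)$ cells. By Pajor's lemma,
\[
R(d;n,m)=\sum_C|\mathcal P_C|\le\Phi_{d-1}(m)\Phi_d(n)+\binom md\big(\Phi_d(n)-\Delta_d(n)\big).\qedhere
\]
\end{proof}

\subsection{Derivation of the main result}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
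On a region of the first $l$ layers, their output is an affine function of the input in $\R^d$. This function can be absorbed into layer $l+1$. Hence
\[
R(d;n_1,\dots,n_L)\le R(d;n_1,\dots,n_l)\,R(d;n_{l+1},\dots,n_L).
\]
This is the form of \cite[Theorem~16]{Hinz} in which only the total mass of each histogram is kept.

For $m\ge3d$ and $1\le j\le d$ we have $\binom m{j-1}\le\frac12\binom mj$, so $\binom md\ge\frac12\Phi_d(m)$. With $\eta_l=\Delta_d(n_l)/\Phi_d(n_l)$, Proposition~\ref{prop:block} gives
\[
R(d;n_l,n_{l+1})\le e^{-\eta_l/2}\,\Phi_d(n_l)\Phi_d(n_{l+1}).
\]
Split the network into the blocks $(l,l+1)$ with $l$ odd, and use $R(d;n)\le\Phi_d(n)$ for any layer left over. Do the same with $l$ even. The geometric mean of the two resulting bounds is
\[
R(d;n_1,\dots,n_L)\le\exp\Big(-\frac14\sum_{l=1}^{L-1}\eta_l\Big)\prod_{l=1}^L\Phi_d(n_l).
\]
Finally, $\Phi_d(n)=O(n^d)$, and $3d\ge d+8$ for $d\ge4$. Propositions~\ref{prop:two} and~\ref{prop:four} therefore give $\eta_l\ge4c_d\,\varepsilon_d(n_l)$ for a suitable $c_d>0$.
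\end{proof}

\subsection{Constructions}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider a map $G=u+\sum_{k=1}^nz_k^+w_k$ from $\R^d$ to $\R^d$, with affine $z_k$ and a constant $u$. Call a zero \emph{simple} if no $z_k$ vanishes there and the affine piece of $G$ at it is bijective. Different simple zeros have different activation patterns. If $G$ has $r$ simple zeros, then
\[
R(d;n,n_2,\dots,n_L)\ge r\,R(d;n_2,\dots,n_L).
\]
To see this, take an optimal network with widths $n_2,\dots,n_L$ and one input in each of its regions. For large $t$, the map $tG$ attains all these inputs near each simple zero, with the activation pattern of that zero. Feeding $tG$ into the network adds one layer of width $n$.

It thus suffices to find maps with $r\ge\exp(-C_dn^{-\beta})\Phi_d(n)$. Neurons that are not needed get $z_k=1$ and $w_k=0$. The map $x\mapsto(x_k^+-1)_{k\le d}$ has one simple zero, so we may assume that $n$ is large.

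\medskip\noindent
\emph{The case $d=2$.}
Fix $M>n(n+1)^2$ and put
\[
z_k(x)=-k^2+kx_1-x_2,\qquad G=\sum_{k=1}^n(-1)^kz_k^+\cdot(M^k,M^{-k}).
\]
Let $1\le i$ and $i+2\le j\le n$. Substitute $x=(\xi+\eta,\xi\eta)$ with $(\xi,\eta)\in[i-1,i]\times[j,j+1]$. Then $z_k=(k-\xi)(\eta-k)\le(n+1)^2$. On the sides $\eta=j$ and $\eta=j+1$ of this square, the largest active index is $j-1$ and $j$ respectively, and its $z_k$ is at least $1$. By the choice of $M$ this term dominates, so $G_1$ has strictly opposite signs on the two sides. In the same way, the smallest active index gives $G_2$ strictly opposite signs on the sides $\xi=i-1$ and $\xi=i$.

By the Poincar\'e--Miranda theorem, $G$ attains all values near $0$ on the open square. There no $z_k$ vanishes and the active set is $\{i,\dots,j\}$. So each pair $(i,j)$ gives its own simple zero, and $r\ge\binom{n-1}2=\Phi_2(n)-2n$.

\medskip\noindent
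\emph{The case $d\ge3$.}
Put $m=\lfloor\sqrt n\rfloor$. Let $\psi:\R\to\R$ be continuous, affine between consecutive integers and zero outside $(1,m)$, with $\psi(j)=(-1)^j$ for $1<j<m$. It is a linear combination of the $m$ functions $s\mapsto(s-j)^+$, $1\le j\le m$, and it crosses zero at $m-3$ half-integers. Take affine functions $a_1,\dots,a_m$ whose hyperplanes are in general position, and vectors $u_1,\dots,u_m$ of which any $d$ are independent. Put
\[
G(x)=\sum_{i=1}^m\psi(t\,a_i(x))\,u_i .
\]
This uses $m^2\le n$ neurons. Choose a $d$-set $I$, and for each $i\in I$ require $t\,a_i(x)$ to be one of the $m-3$ crossings. As $t\to\infty$, the resulting point tends to the vertex $I$. For large $t$ we therefore have $|t\,a_i|>m$ near this point for all $i\notin I$, so it is a simple zero. Hence
\[
r\ge\binom md(m-3)^d=\big(1-O(n^{-1/2})\big)\Phi_d(n).\qedhere
\]
\end{proof}

\end{document}
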